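# Lower Bounds for Model-based Nonlinear Bandit: The Price of Shelving Virtual Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yang and Ma showed that an approximate local maximum of a deterministic nonlinear bandit can be found with a number of samples that does not depend on the action dimension $d$. Their bound uses the sequential Rademacher complexity of a loss that charges the model for errors in the reward, the gradient and the Hessian. This paper determines what happens without the Hessian term. If the remaining loss has complexity $\widetilde O(\sqrt{RT})$, the minimax sample complexity of reaching an $(\epsilon,6\sqrt\epsilon)$-approximate local maximum is
$$\widetilde\Theta\big(\sqrt{Rd}\,\epsilon^{-7/4}\big)$$
for small $\epsilon$ and $\log d\le R\le d\epsilon^{13/2}$. The curvature term is therefore necessary: without it, every algorithm can need a number of samples exponential in $R$. The lower bound hides a path of saddle points in a random tree code. The matching algorithm uses rejection sampling to turn the bias of a learned gradient into Gaussian noise.

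## 1 Introduction

Finding the best action of a nonlinear bandit can take exponentially many samples, even when the reward is a single noiseless neuron. For this reason, Dong, Yang and Ma (2021) proposed to aim for approximate local maxima. Their algorithm, ViOlin, trains a model online and plays the action that maximizes the model's virtual reward. If the training loss has sequential Rademacher complexity $\widetilde O(\sqrt{RT})$, ViOlin reaches an approximate local maximum in $\widetilde O(R\epsilon^{-8})$ steps (their Theorem 3.2). The action dimension does not appear.

The hypothesis of this theorem concerns more than the reward. The loss also asks the model to predict random projections of the gradient and of the Hessian. To apply the theorem, one has to bound the complexity of all three.

There is good reason to suspect that the Hessian term is redundant. A Lipschitz Hessian is approximately determined by the gradients at nearby points. In optimization, gradient methods escape saddle points with an overhead that is only polylogarithmic in the dimension (Jin et al., 2017; Allen-Zhu and Li, 2018). This leads to the following question:

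> *If a model class is simple in its rewards and gradients, can we find a local maximum with a number of samples polynomial in that complexity alone? If not, how much of the action dimension must we pay?*

We say that a class has *first-order complexity* $R$ if the ViOlin loss, with its Hessian term deleted, has sequential Rademacher complexity $\widetilde O(\sqrt{RT})$. Our main result answers the first question negatively.

**Theorem 1.1 (Informal version of Theorem 3.1).** *For $\log d\le R\le d\epsilon^{13/2}$, there is a smooth model class of first-order complexity $R$ on which every algorithm needs $\Omega(\sqrt{Rd}\,\epsilon^{-7/4}/\log d)$ steps to find an approximate local maximum. Its local regret is linear until then.*

The bound is tight in all three parameters, up to logarithms.

**Theorem 1.2 (Informal version of Theorem 4.1).** *For every smooth model class of first-order complexity $R\le d\epsilon^{3/2}$, an approximate local maximum can be found in $\widetilde O(\sqrt{Rd}\,\epsilon^{-7/4})$ steps.*

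These results have three consequences.

1. **The hypothesis of ViOlin cannot be weakened to first order.** For $R=\log d$ and a small constant $\epsilon$, the sample complexity is $e^{\Omega(R)}$. The minimax lower bounds of Dong, Yang and Ma concern either global maxima (their Theorem 5.1) or noisy rewards (their Theorem 5.4). Ours concerns local maxima and exact rewards.

2. **Leaving saddle points is exponentially harder than making the gradient small.** The first case in the proof of their Lemma 3.3 does not use the Hessian term, so $\mathrm{poly}(R,1/\epsilon)$ steps suffice to reach a small gradient.

3. **A first-order model still helps.** Model-free methods use $\widetilde O(d\epsilon^{-7/4})$ reward evaluations (Zhang and Gu, 2023). The model replaces $d$ by the geometric mean of $d$ and $R$. To our knowledge, neither a lower bound polynomial in $d$ nor an upper bound sublinear in $d$ was known under this hypothesis with $R=\log d$.

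**Small gradients vs. large curvature.** Near a saddle point with escape direction $b$, the reward contains a term $\langle b,a\rangle^2$. Its Hessian has constant size, but its gradient is tiny unless $a$ is already correlated with $b$. A class can therefore contain a huge number of escape directions and still look simple to a learner of gradients. The algorithm nevertheless has to identify the right direction. In the other direction, the error of a learned gradient may hide this tiny signal in every round. Our algorithm replaces the error by independent noise, which lets the signal accumulate.

**Organization.** Section 2 gives the setup. Section 3 constructs the hard class, and Section 4 presents the matching algorithm. Section 5 discusses related work. Appendices A and B contain the remaining proofs, and Appendix C contains a helper lemma.

## 2 Problem Setup and Preliminaries

Norms are Euclidean for vectors and spectral (injective) for matrices and tensors. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

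### 2.1 Nonlinear Bandit with Deterministic Reward

The algorithm knows a class of rewards $\{\eta(\theta,\cdot):\theta\in\Theta\}$ on $\mathbb R^d$, which contains the true reward $\eta(\theta^\star,\cdot)$.

**Assumption 2.1.** We have $\eta(\theta,a)=h_\theta(a)-\Omega(a)$, where $h_\theta:\mathbb R^d\to[0,1]$ and $\Omega\ge0$ is a known $C^2$ regularizer with $\Omega(0)=0$. For every $\theta$, the gradient and Hessian of $\eta(\theta,\cdot)$ have norm at most $1$, and the Hessian is $1$-Lipschitz.

This is the smoothness assumption of Dong, Yang and Ma with unit constants. We make the regularizer explicit because each example in their Section 3.1 uses one, and so does our hard class.

**Feedback.** In one *step*, the algorithm chooses an action $a$ and directions $u,v\in\mathbb R^d$. It observes
$$\eta(\theta^\star,a),\qquad \langle\nabla_a\eta(\theta^\star,a),u\rangle,\qquad \langle\nabla_a^2\eta(\theta^\star,a)u,v\rangle .$$
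ViOlin obtains the last two numbers by infinitesimal finite differences. Granting them exactly only strengthens a lower bound. In particular, the algorithm may measure the real curvature. What we remove is the assumption that the *class* of Hessians is simple.

**Approximate local maxima and local regret.** Let $\mathfrak A$ be the set of actions with
$$\|\nabla_a\eta(\theta^\star,a)\|\le\epsilon\quad\text{and}\quad\lambda_{\max}(\nabla_a^2\eta(\theta^\star,a))\le6\sqrt\epsilon .$$
The local regret of $a_1,\dots,a_T$ is $\sum_{t}\big(\inf_{a\in\mathfrak A}\eta(\theta^\star,a)-\eta(\theta^\star,a_t)\big)$.

### 2.2 Sequential Rademacher Complexity without Curvature

For an input $(a,a',u)$ and a label $y\in[0,1]^2\times\mathbb R$, let
$$\ell((a,a',u),y;\theta)=(h_\theta(a)-y_1)^2+(h_\theta(a')-y_2)^2+\min\big\{4,(\langle\nabla h_\theta(a'),u\rangle-y_3)^2\big\}.\tag{1}$$
These are the first three of the four terms of the ViOlin loss, applied to the unknown part of the reward. With independent $u_t\sim\mathcal N(0,I)$ and uniform signs $\sigma_t$, define
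$$\mathfrak R_T=\sup_{a_1,a_1'}\mathbb E_{u_1}\sup_{y_1}\mathbb E_{\sigma_1}\cdots\sup_{a_T,a_T'}\mathbb E_{u_T}\sup_{y_T}\mathbb E_{\sigma_T}\ \sup_{\theta\in\Theta}\sum_{t=1}^T\sigma_t\,\ell((a_t,a_t',u_t),y_t;\theta).\tag{2}$$
This is a sequential Rademacher complexity with a stochastic input component, in the sense of Rakhlin, Sridharan and Tewari (2011). Labels may depend on $u_t$, as the real labels do. Restricting the choices to depend only on past signs makes (2) smaller, so our lower bound covers that definition too.

The class has **first-order complexity $R$** if $\mathfrak R_T\le\sqrt{RT\log(eT)}$ for all $T\ge1$.

## 3 Lower Bound without Virtual Curvature

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$ and $1\le\log d\le R\le d\epsilon^{13/2}$. There is a class satisfying Assumption 2.1, with first-order complexity $R$, such that the following holds. For every randomized algorithm that takes*
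$$T\le c\sqrt{Rd}\,\epsilon^{-7/4}/\log d$$
*steps and then outputs $a_{T+1}$, there is $\theta^\star\in\Theta$ for which, with probability at least $1-1/d$,*
$$\eta(\theta^\star,a_t)\le\inf_{a\in\mathfrak A}\eta(\theta^\star,a)-c\qquad\text{for all }t\le T+1 .$$
*On this event no $a_t$ is an approximate local maximum, and the local regret is at least $cT$.*

**The idea for one saddle point.** Take the escape direction $b$ from a random code of $2^L$ unit vectors. At any unit action, all but $\mathrm{poly}(d)$ codewords have $|\langle b,a\rangle|\lesssim\sqrt{L/d}$. The gradients of $\langle b,a\rangle^2$ should thus have complexity about
$$\sqrt{L/d}\cdot\sqrt{TL}+\sqrt{T\log(Td)},$$
which permits $L\approx\sqrt{Rd}$. One exact reward could still reveal the whole codeword. To prevent this, we add a tiny Gaussian perturbation to $b$, so that a step reveals only $O(\log d)$ bits.

**Many saddle points.** A reward of bounded height has room for $K\approx\epsilon^{-3/2}$ saddle points, each with gradients on the scale $\epsilon$. We use gates so that at most one of them is active at any action, and only close to that saddle point. We also arrange the codewords in a tree, so that recognizing one codeword determines all earlier ones. The complexity parameter then becomes $\epsilon^2KL^2/d$, up to logarithmic terms. The algorithm must learn $KL\approx\sqrt{Rd}\,\epsilon^{-7/4}$ bits.

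### 3.1 The Hard Model Class

We fix absolute constants in the following order: $\delta$ small, $\Lambda$ large, $c_1$ and $c_2$ small, and finally the constant $c$ of the theorem. Put
$$K=\lfloor c_1\epsilon^{-3/2}\rfloor,\qquad L=\big\lfloor c_2\epsilon^{-1}\sqrt{Rd/K}\big\rfloor,\qquad B=\Lambda\sqrt K,\qquad\mu=8\sqrt{L/d}.$$
The hypotheses of the theorem imply that $d$ is large and that
$$K\ge19,\qquad L\ge1,\qquad K^2L\le c_2d,\qquad KL\asymp\sqrt{Rd}\,\epsilon^{-7/4}.\tag{3}$$

**The tree code.** Take a complete $2^L$-ary tree of depth $K$. Every node $p$ other than the root carries a unit vector $b_p\in\mathbb R^d$, and the vectors along each path from the root are orthonormal. Let $\Pi_p$ project onto the orthogonal complement of the vectors on the path to $p$, including $b_p$. At the root, $\Pi_p=I$.

Call $p$ *visible* from $a$ if it is the root or $|\langle b_p,a\rangle|\ge1/2$. For $\|a\|\le2B$, the *list* $\mathcal L(a)$ consists of

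- the visible nodes, and
- every child $p'$ of a visible node $p$ with $|\langle b_{p'},a\rangle|>\mu\|\Pi_pa\|$.

For $\|a\|>2B$, the list contains only the root.

**Lemma 3.2.** *The vectors can be chosen so that $|\mathcal L(a)|\le d^4$ for every $a$.*

Fix such a choice. For a leaf $q$, let $m_q(a)$ be the largest depth of a node in $\mathcal L(a)$ on the path to $q$.

**One-dimensional pieces.** Fix a smooth nonincreasing function $\tau$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Write $\tau_j(x)=\tau(|x|-j)$, and define
$$\omega(x)=x^2\tau_1(x),\qquad S(x)=2x^2\tau_2(x),\qquad\Phi(x)=2x^2(1-\tau_2(x))\tau_5(x)+72(1-\tau_5(x)).$$
These functions are smooth, even and nonnegative. They have the following properties.

- $\omega(x)=x^2$ for $|x|\le1$, $\omega(x)=0$ for $|x|\ge2$, $\omega(x)\le\min\{x^2,4\}$, and $|\omega'(x)|\le C|x|$.
- $S\le18$, $S(x)=2x^2$ for $|x|\le2$, and $S(x)=0$ for $|x|\ge3$.
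- $\Phi\le72$, $\Phi(x)=0$ for $|x|\le2$, and $\Phi(x)+S(x)=2x^2$ for $|x|\le5$.
- $\Phi(x)\ge2x^2$ for $5\le|x|\le6$, and $\Phi(x)=72$ for $|x|\ge6$.

**The rewards.** Let $p$ be a node of depth $m$ with path vectors $b_1,\dots,b_m$, and write $x_k=\langle b_k,a\rangle$. Let $z=(z_1,\dots,z_m)$ satisfy $\|z_k\|\le d^{-2}$. Define
$$\rho(a)=\|\Pi_pa\|^2+\sum_{k\le m}\omega(x_k),\qquad G_k(a)=\tau\Big(2\sum_{j<k}\tau_4(x_j)+\delta\rho(a)-1\Big),$$
$$P_{p,z}(a)=\chi(a)\Big[\sum_{k\le m}\Phi(x_k)+\sum_{k\le m}G_k(a)\,S(\langle b_k+z_k,a\rangle)\Big],\qquad\chi(a)=\tau(\|a\|/B-1).\tag{4}$$
The gate $G_k$ opens only when all earlier coordinates are large and $\rho$ is bounded.

The regularizer is $U(a)=B^2\psi(\|a\|/B)$, where $\psi(0)=0$ and $\psi'(t)=2t\,\tau(t-1)+4(1-\tau(t-1))$. Thus $U(a)=\|a\|^2$ for $\|a\|\le B$, and $2B\le\|\nabla U(a)\|\le4B$ elsewhere.

Let $\Theta$ consist of all $\theta=(q,z)$ with $q$ a leaf and $\max_k\|z_k\|\le d^{-2}$. Put $F_\theta=P_\theta-U$. By Lemma A.1, the second and third derivatives of $F_\theta$ are bounded by an absolute constant $C_0\ge1$. With $r=6C_0\sqrt\epsilon$ and $\alpha=r^3/C_0$, the hard class is
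$$h_\theta(a)=\alpha P_\theta(a/r),\qquad\Omega(a)=\alpha U(a/r),\qquad\eta(\theta,a)=\alpha F_\theta(a/r).$$

### 3.2 Proof of Theorem 3.1

The proof has three parts. The first shows that there are no low local maxima.

**Lemma 3.3.** *The class satisfies Assumption 2.1. For every $\theta^\star$ and every $a\in\mathfrak A$, we have $F_{\theta^\star}(a/r)\ge25K-1$.*

The second shows that rewards and gradients are easy to predict.

**Lemma 3.4.** *The class has first-order complexity $R$.*

The third shows that no algorithm gets far along the hidden path.

**Lemma 3.5.** *Let $1\le T\le KL/(200\log d)$. For every algorithm there is $\theta^\star=(q,z)\in\Theta$ such that, with probability at least $1-1/d$, we have $m_q(a_t/r)<K/4$ for all $t\le T+1$.*

*Proof of Theorem 3.1.* Suppose $m_q(a)<K/4$. Then either $\chi(a)=0$ or fewer than $K/4$ of the terms $\Phi(x_k)$ are nonzero. At most one gated term is nonzero, by Lemma A.1(i). Hence $F_{\theta^\star}(a)\le18K+18$.

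On the event in Lemma 3.5, Lemma 3.3 now shows that every $a_t$ falls short of every action in $\mathfrak A$ by at least $\alpha(7K-19)\ge6\alpha K$. This is bounded below by a positive absolute constant. The theorem follows from Lemma 3.4 and (3). ∎

## 4 A Matching Model-based Algorithm

Write $f=\eta(\theta^\star,\cdot)$.

**Theorem 4.1.** *Let $0<\epsilon\le1/36$ and $1\le R\le d\epsilon^{3/2}$. For every class that satisfies Assumption 2.1 and has first-order complexity $R$, Algorithm 1 outputs an action in $\mathfrak A$ within $O(\sqrt{Rd}\,\epsilon^{-7/4}\log^6d)$ steps with probability at least $3/4$.*

**Why learned gradients are not enough.** An online learner can maintain gradient error $\nu$ at a total cost of about $R/\nu^2$ steps. The guarantee of Yin et al. (2019) for escaping saddle points with such errors needs $\nu\lesssim d^{-1/2}$, even at constant accuracy. That would cost $Rd$ steps.

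We instead convert error $\nu$ into Gaussian noise of total variance about $d\nu^2$. Escaping all saddle points under this noise costs about $d\nu^2\epsilon^{-7/2}$ steps. Balancing this against $R/\nu^2$ gives the theorem.

Let $\iota=\lceil C_1\log d\rceil$ for a large absolute constant $C_1$, and set
$$\gamma=\sqrt\epsilon,\quad N=\lceil2\iota\sqrt{Rd}\,\epsilon^{-1/4}\rceil,\quad\beta=\frac{\iota}{\gamma N},\quad\varsigma^2=\frac{\epsilon^2N}{72\iota^4d},\quad\nu=\frac{\varsigma}{\sqrt{8\iota}},\quad n=\Big\lceil\frac{1600R\iota}{\nu^2}\Big\rceil .$$
The range of $R$ gives $2\iota/\epsilon\le N\le3\iota d$. Hence $\beta\le\gamma/2$ and $\nu\le\epsilon/8$.

**Algorithm 1.** All calls share one copy of the learner in Lemma 4.2, with horizon $n$.

- **Estimate$(a)$.** Let $\hat g$ be the learner's prediction at $a$. Average $\langle\hat g-\nabla f(a),u\rangle^2$ over $C\iota$ fresh vectors $u\sim\mathcal N(0,I)$. If the average is at most $\nu^2/2$, return $\hat g$. Otherwise update the learner at $a$ and repeat. Abort after the $n$-th update overall.

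- **Sample$(a)$.** Let $\hat g=\text{Estimate}(a)$. Draw $u\sim\mathcal N(0,I)$, and return $\hat g+\varsigma u$ with probability
$$\min\{1,\exp(\langle\nabla f(a)-\hat g,u\rangle/\varsigma-1)\}.$$
Otherwise draw again. Abort after $6\iota$ rejections.

- **Search$(a)$.** Set $w_0=0$. For $0\le t<N$, set
$$w_{t+1}=w_t+\beta\big(\text{Sample}(a+w_t)-\text{Sample}(a)-3\gamma w_t\big).$$
Return the first iterate with $\langle\nabla^2f(a)w_t,w_t\rangle>\gamma\|w_t\|^2$, if there is one.

- **Main loop.** Start at $a=0$ and repeat the following. Let $\hat g=\text{Estimate}(a)$. If $\|\hat g\|>\epsilon/2$, move to $a+\hat g$. Otherwise run Search$(a)$ up to $2\iota$ times. If a run returns $w$, move to the better of $a\pm\gamma w/\|w\|$. If no run does, output $a$.

As with ViOlin, we count samples and make no claim about computation.

### 4.1 Proof Sketch for Theorem 4.1

There is one lemma for each subroutine. The first supplies the learner.

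**Lemma 4.2.** *For every $n$ there is a learner that predicts a gradient at any action without taking a step, and that can be updated at an action using one step, with the following guarantee. Suppose it is updated at most $n$ times, at adaptively chosen actions $a_t$. If $\hat g_t$ is its prediction at $a_t$ just before the update, then*
$$\mathbb E\sum_t\|\hat g_t-\nabla f(a_t)\|\le2\mathfrak R_n.$$

The second removes the learner's bias. The log-likelihood ratio of two Gaussians with equal covariance is affine, so one directional derivative evaluates it up to a constant.

**Lemma 4.3.** *Given $\hat g$ with $\|\hat g-\nabla f(a)\|\le\nu$, the outcome of Sample$(a)$ is within total variation distance $2e^{-\iota}$ of $\mathcal N(\nabla f(a),\varsigma^2I)$.*

The third shows that Gaussian noise does not hide positive curvature.

**Lemma 4.4.** *Suppose Sample returns the true gradient plus independent $\mathcal N(0,\varsigma^2I)$ noise. If $\lambda_{\max}(\nabla^2f(a))>6\gamma$, then Search$(a)$ returns a vector with probability at least $1/2$.*

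Each successful search raises the reward by $\epsilon^{3/2}/3$. The searches therefore cost $\widetilde O(N\epsilon^{-3/2})$ steps and the updates cost $\widetilde O(n)$. Both are $\widetilde O(\sqrt{Rd}\,\epsilon^{-7/4})$. Appendix B gives the full proof.

## 5 Additional Related Work

Model-free methods that escape saddle points from function values have guarantees at least linear in $d$ (Ren, Tang and Li, 2023; Zhang and Gu, 2023). Xia and Yuan (2026) prove that $\Omega(d\epsilon^{-2})$ exact values are needed to make the gradient of a general smooth function small. In their problem the gradients themselves are hard to learn, while ours are easy by assumption. Hidden directions also drive lower bounds for noisy quadratic and polynomial bandits (Lattimore and Hao, 2021; Huang et al., 2021).

Several ingredients of our lower bound have precedents. Chains of hidden directions come from Carmon et al. (2020), and Arjevani et al. (2020) use such chains for curvature. Limiting the information in a linear measurement by Gaussian noise is standard in sparse recovery (Price and Woodruff, 2011). Xia and Yuan also reduce exact replies to linear measurements. Describing a predictor by the rounds at which it changes goes back to Ben-David, Pál and Shalev-Shwartz (2009), and sequential chaining is due to Rakhlin, Sridharan and Tewari (2015). The new part is the gated tree code, which holds far more information than its first-order complexity suggests.

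In the algorithm, we use sequential Rademacher complexity as a potential, following Rakhlin, Shamir and Sridharan (2012). Searching for curvature with gradient differences follows Allen-Zhu and Li (2018). The two-trajectory argument in Lemma 4.4 is that of Jin et al. (2017), and the cost $\epsilon^{-7/2}$ per unit of variance agrees with Fang, Lin and Zhang (2019). Rejection sampling of Gaussian tilts is an established tool; see Chen et al. (2026). Here it serves to remove the bias of an online model.

## 6 Conclusion

The curvature term in the ViOlin loss is necessary for a dimension-free guarantee. Without it, the optimal sample complexity in high dimension is $\widetilde\Theta(\sqrt{Rd}\,\epsilon^{-7/4})$. We leave three questions open.

1. What is the optimal rate when $R>d\epsilon^{13/2}$, and what are the right logarithmic factors?
2. Our hard class uses its regularizer to exclude distant flat regions. Does the same rate hold when $\Omega=0$ and actions range over all of $\mathbb R^d$?
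3. Does the square root persist one order higher, when the Hessians are simple and we ask for third-order local maxima?

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Draw the vectors in order of depth. Each is uniform on the unit sphere of the subspace orthogonal to its ancestors' vectors, which has dimension at least $d/2$. We use the cap bound (Ball, 1997, Lemma 2.2): if $b$ is uniform on the unit sphere of $\mathbb R^k$ and $\|y\|\le1$, then $\Pr(|\langle b,y\rangle|\ge s)\le2e^{-ks^2/2}$.

Fix a set $V$ of $M\ge2$ non-root nodes, and let $t=8\sqrt{(\log_2M)/d}$. For a fixed unit vector $y$, conditionally on all earlier draws,
$$\Pr(|\langle b_p,y\rangle|\ge t/2)\le2e^{-dt^2/16}\le M^{-3}.$$
The probability that this event occurs for $d^2$ nodes of $V$ is therefore at most $M^{d^2}M^{-3d^2}\le4^{-d^2}$.

The sphere has a $(t/2)$-net of size at most $(1+4/t)^d\le d^d$. So, except with probability $2^{-d^2}$, every unit vector $y$ satisfies $|\langle b_p,y\rangle|\ge t$ for fewer than $d^2$ nodes $p\in V$.

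Apply this to each set of siblings, for which $t=\mu$. Apply it also to the set of all non-root nodes, for which $t\le8\sqrt{2KL/d}\le1/(4B)$ by (3) and the choice of $c_2$. There are at most $2^{KL}+1<2^{d^2}$ sets, so some outcome works for all of them.

For this outcome, at most $d^2$ nodes are visible from any $a$ with $\|a\|\le2B$. For a child $p'$ of $p$ we have $\langle b_{p'},a\rangle=\langle b_{p'},\Pi_pa\rangle$. Each visible node thus adds fewer than $d^2$ children to the list. ∎

### A.2 Regularity of the Construction

Let $\Sigma_1$ and $\Sigma_2$ be the two sums in (4). Let $\kappa(a)$ be the first $k\le m$ with $|x_k|\le7/2$, if there is one.

**Lemma A.1.** *The following hold for all $p$ and $z$, with constants independent of $\Lambda\ge1$.*

*(i) Near any $a$ with $\|a\|\le2B$, all terms of $\Sigma_2$ vanish except possibly term $\kappa(a)$.*

*(ii) The functions $G_k$ and $\chi\Sigma_2$ and their first three derivatives are bounded by $C$.*

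*(iii) We have $0\le P_{p,z}\le90K$ and $\|\nabla P_{p,z}\|\le C\sqrt K$. The second and third derivatives of $P_{p,z}$ and $U$ are bounded by $C$.*

*(iv) The value, gradient and Hessian of $P_{p,z}$ are $CB$-Lipschitz in $z$ for the norm $\max_k\|z_k\|$.*

*Proof.* (i) We have $|\langle z_j,a\rangle|\le2Bd^{-2}<1/2$. So if $|x_j|>7/2$, the factor $S(\langle b_j+z_j,\cdot\rangle)$ vanishes near $a$. If $j>\kappa(a)$, then $\tau_4(x_{\kappa(a)})=1$ near $a$, and hence $G_j=0$ there.

(ii) For $i\in\{2,3\}$, the $i$-th derivative of a sum $\sum_k\phi(x_k)$ is diagonal in an orthonormal basis. Its norm is at most $\sup|\phi^{(i)}|$. Hence
$$g=2\sum_{j<k}\tau_4(x_j)+\delta\rho$$
has bounded second and third derivatives. Since $g\ge0$ and its Hessian is bounded, $\|\nabla g\|^2\le Cg$. The gate $G_k=\tau(g-1)$ vanishes where $g\ge2$, so the chain rule bounds its first three derivatives. Now use (i) and $\|\nabla^i\chi\|\le CB^{-i}$.

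(iii) We have $\Sigma_1\le72K$ and $\|\nabla\Sigma_1\|\le C\sqrt K$, and the next two derivatives of $\Sigma_1$ are bounded by $C$. The product rule and $B\ge\sqrt K$ give the claims for $P_{p,z}$. The claims for $U$ follow from its radial formula.

(iv) Only $\chi G_kS(\langle b_k+z_k,\cdot\rangle)$ with $k=\kappa(a)$ depends on $z$ near $a$. Differentiating it in $z_k$ costs a factor of at most $C(1+\|a\|)$, and $\|a\|\le2B$ on the support of $\chi$. ∎

### A.3 Proof of Lemma 3.3

By Lemma A.1, $0\le h_\theta\le90\alpha K\le1$ when $c_1$ is small. The first three derivatives of $\eta(\theta,\cdot)$ are bounded by $C\epsilon B$, $r$ and $1$, respectively. Assumption 2.1 follows when $\epsilon$ is small.

Since $\alpha/r\ge\epsilon$ and $\alpha/r^2=6\sqrt\epsilon$, it suffices to consider a point $a$ at which $F=F_{q,z}$ satisfies
$$\|\nabla F(a)\|\le1,\qquad\lambda_{\max}(\nabla^2F(a))\le1.$$

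If $\|a\|\ge B$, then $\|\nabla F(a)\|\ge2B-C\sqrt K>1$ for large $\Lambda$. So $\|a\|<B$. Write $w=\Pi_qa$ and $F^0=F_{q,0}$. Near $a$,
$$F^0=-\|w\|^2+\sum_j\big(\Phi(x_j)-x_j^2\big)+\sum_jG_jS(x_j).$$
By Lemma A.1(iv), $\|\nabla F^0(a)\|\le3/2$ and $\lambda_{\max}(\nabla^2F^0(a))\le3/2$.

We claim that $|x_k|\ge5$ for every $k$. Otherwise let $k$ be the first index for which this fails. By symmetry of $F^0$, assume $x_k\ge0$.

**Case 1: $3<x_k<5$.** Locally $S(x_k)=\omega(x_k)=0$ and $\Phi(x_k)=2x_k^2$. The gates depend on $x_k$ only through $\tau_4(x_k)$, so they are nondecreasing in $x_k$. Since $S\ge0$, we get $\partial_{x_k}F^0\ge2x_k>6$, a contradiction.

**Case 2: $0\le x_k\le3$.** Here $\kappa(a)=k$, so the only gated term near $a$ is $G_kS(x_k)$. Also $\tau_4(x_j)=0$ for $j<k$. Put
$$\vartheta=\delta\,\tau'(\delta\rho(a)-1)\,S(x_k)\in[-C\delta,0].$$
Then $\nabla_wF^0=-2(1-\vartheta)w$. Any $j\ne k$ with $|x_j|<2$ has $j>k$. For such $j$, and $\delta$ small,
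$$|\partial_{x_j}F^0|=|-2x_j+\vartheta\,\omega'(x_j)|\ge|x_j|.$$
Consequently
$$\rho(a)\le\|w\|^2+\sum_{j\ne k,\ |x_j|<2}x_j^2+4\le\|\nabla F^0(a)\|^2+4<7 .$$
Take $\delta\le1/7$. Then $G_k=1$ on a short segment through $a$ in the direction $b_k$. On this segment, $F^0$ equals a constant plus $\Phi(x_k)+S(x_k)-x_k^2=x_k^2$. Its second derivative is $2>3/2$, a contradiction.

This proves the claim. By Lemma A.1(i), all gated terms of $F$ vanish near $a$. The gradient bound now forces $\|w\|\le1/2$ and $|x_k|\le6$ for every $k$. Hence $\Phi(x_k)-x_k^2\ge25$ for every $k$, and $F(a)\ge25K-1$. ∎

### A.4 Proof of Lemma 3.4

We first compare a leaf with a node on its path.

**Lemma A.2.** *Let $p$ be the node of depth $m$ on the path to a leaf $q$, and let $D=P_{q,0}-P_{p,0}$.*

*(i) If $m\ge m_q(a)-s$, where $1\le s\le2K$, then $|D(a)|\le Cs$ and $\|\nabla D(a)\|\le C\sqrt s$.*

*(ii) If $m\ge m_q(a)$, then $|D(a)|+\|\nabla D(a)\|\le C\mu$.*

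*Proof.* We may assume $\|a\|\le2B$ and $m<K$. For $k>m_q(a)$ we have $|x_k|<1/2$.

(i) Near $a$, the two versions of $\Sigma_1$ differ by at most $s$ terms. These terms are bounded and have bounded, mutually orthogonal gradients. Both versions of $\chi\Sigma_2$ have bounded value and gradient. Finally, $s\|\nabla\chi\|\le Cs/B\le C\sqrt s$.

(ii) Near $a$, we have $\Phi(x_k)=0$ and $\omega(x_k)=x_k^2$ for $k>m$. So the two versions of $\Sigma_1$ agree, and so do the two versions of $\rho$. Moreover $G_k=0$ for $k\ge m+2$. Therefore, near $a$,
$$D=2\chi\,G_{m+1}\,x_{m+1}^2.$$
If $G_{m+1}(a)=0$, then $\nabla G_{m+1}(a)=0$ because the gate is nonnegative, and we are done.

Otherwise $\|\Pi_pa\|^2=\rho(a)<2/\delta$, and either $m=0$ or $|x_m|>4$. So $p$ is visible. Its child on the path to $q$ is not in $\mathcal L(a)$, which gives $|x_{m+1}|\le\mu\sqrt{2/\delta}$. The claim follows from Lemma A.1(ii). ∎

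*Proof of Lemma 3.4.* By continuity, the suprema over actions and labels in (2) can be restricted to countable sets. It therefore suffices to bound the expectation under an arbitrary measurable strategy. Write $\ell_t(\theta)$ for the loss in round $t$. For a node $p$, write $\ell_t(p)$ for the loss of the function $\alpha P_{p,0}(\cdot/r)$.

Let $\mathcal L_t=\mathcal L(a_t/r)\cup\mathcal L(a_t'/r)$, ordered by a fixed rule. It has at most $2d^4$ elements and is known before $u_t$ is drawn.

**Tracking a leaf.** Let $s^*$ be the smallest power of two exceeding $K$. For each leaf $q$ and each $s\in\{1,2,4,\dots,s^*\}$, define nodes $p_t^s$ as follows. Start at the root. In round $t$, find the deepest node of $\mathcal L_t$ on the path to $q$. Jump to it if it is at least $s$ levels below the current node. Let $p_t^s$ be the resulting node.

The sequence $p^{s^*}_t$ never leaves the root. At both actions of round $t$, Lemma A.2(i) applies to $p_t^s$ and Lemma A.2(ii) applies to $p_t^1$. For $\theta=(q,z)$, decompose
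$$\ell_t(\theta)=\ell_t(\text{root})+\sum_{s<s^*}\big[\ell_t(p_t^s)-\ell_t(p_t^{2s})\big]+\big[\ell_t(q)-\ell_t(p_t^1)\big]+\big[\ell_t(\theta)-\ell_t(q)\big].$$
The first term contributes zero to (2). We bound the others by Lemma C.1. The rescaling multiplies values by $\alpha=O(\epsilon^{3/2})$ and gradients by $\alpha/r=O(\epsilon)$.

**Coarse scales.** The sequence $p^s$ jumps at most $K/s$ times. Record the round of each jump and the position of its target in $\mathcal L_t$. There are at most $(1+2Td^4)^{K/s}$ records.

Every record defines a node in each round before $u_t$ is drawn, without reference to $q$. (Invalid entries are ignored.) Apply Lemma C.1 to pairs of records at scales $s$ and $2s$, with $\Delta=C(\epsilon^{3/2}s+\epsilon\sqrt s)$. For the pair generated by any leaf, all indicators in that lemma equal one. Scale $s$ therefore contributes at most
$$C\big(\epsilon^{3/2}\sqrt{Ks}+\epsilon\sqrt K\big)\sqrt{T\log(Td)}.$$
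Since $\log(Td)\le R\log(eT)$, the sum over $s$ is at most
$$C\big(c_1+\epsilon^{1/4}\log(1/\epsilon)\big)\sqrt{RT\log(eT)}.$$

**The hidden codewords.** Apply Lemma C.1 to the $2^{KL}$ leaves with $\Delta=C\epsilon\mu$. The contribution of $\ell_t(q)-\ell_t(p_t^1)$ is at most
$$C\epsilon\sqrt{L/d}\,\sqrt{TKL}\le Cc_2\sqrt{RT}.$$

**The perturbation.** Take $2^{-j}d^{-2}$-nets $Z_j$ for $z$, with $Z_0=\{0\}$ and $|Z_j|\le(3\cdot2^j)^{Kd}$. Telescope $\ell_t(\theta)-\ell_t(q)$ through the nearest net points.

Level $j$ is indexed by a leaf and two net points, so its index set has logarithmic size at most $CKd(j+1)$. By Lemma A.1(iv), we may take $\Delta=CB2^{-j}d^{-2}$. The total over $j$ is at most
$$CBd^{-2}\sqrt{TKd}\le C\sqrt{T/d}.$$

For small $c_1$, $c_2$ and $\epsilon$, the three contributions sum to at most $\sqrt{RT\log(eT)}$. ∎

### A.5 Proof of Lemma 3.5

Fix the algorithm's random seed and work in the unscaled coordinates of $F_\theta$. Draw $q$ uniformly, and draw $z_k\sim\mathcal N(0,d^{-6}I)$ independently. By Markov's inequality, the event $\mathcal G=\{(q,z)\in\Theta\}$ has probability at least $1-K/d\ge1/2$.

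**Stronger feedback.** On the query $(a,u,v)$, we first reveal the position in $\mathcal L(a)$ of the deepest listed node $p$ on the path to $q$. Let $m$ be its depth.

If $\|a\|\le2B$, then $|x_j|<1/2$ for $j>m$. So $p$ determines $k=\kappa(a)$, which is at most $m+1$ when it exists. We then reveal
$$\langle b_k+z_k,a\rangle,\qquad\langle b_k+z_k,u\rangle,\qquad\langle b_k+z_k,v\rangle .$$
If $\kappa(a)$ does not exist or $\|a\|>2B$, we use $k=1$.

On $\mathcal G$, these replies determine the real feedback. For $\|a\|>2B$, this is because $P_\theta$ vanishes near $a$. Otherwise, Lemma A.1(i) shows that near $a$,
$$P_\theta=\chi\Big[\sum_{j\le m}\Phi(x_j)+G_k\,S(\langle b_k+z_k,\cdot\rangle)\Big],$$
with the last term absent if $\kappa(a)$ does not exist. Here $G_k$ is locally determined by $p$. The chain rule then gives the value and both directional derivatives.

We may thus run the algorithm on the stronger feedback, extending it arbitrarily to impossible transcripts.

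**Each reply carries $O(\log d)$ bits.** The real-valued replies are linear measurements of
$$Y=(b_k+z_k)_{k\le K}\in\mathbb R^{Kd}.$$
By Gram–Schmidt, we may take the measurement directions to be orthonormal. A redundant measurement is replaced by a new orthogonal one, which is possible because $3T\le Kd$.

Given $q$ and the earlier replies, each measurement is Gaussian with variance $d^{-6}$ and mean in $[-\sqrt K,\sqrt K]$. The pointwise supremum of these densities has integral
$$1+2d^3\sqrt{K/(2\pi)}\le d^4.$$

Let $\mathbb Q$ be the law on transcripts under which all replies are independent, positions are uniform on $\{1,\dots,d^4\}$, and measurements have the normalized supremum density. This law does not depend on $q$. For every $q$, the law of the transcript is at most $d^{16T}\mathbb Q$.

**Counting.** Let $E$ be the event that $m_q(a_t)\ge K/4$ for some $t\le T+1$. A fixed transcript determines $T+1$ lists. A node of depth at least $K/4$ lies on the paths of at most a $2^{-KL/4}$ fraction of the leaves. Therefore
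$$\Pr(E)\le d^{16T}(T+1)\,d^4\,2^{-KL/4}\le d^{21T}2^{-KL/4}\le\frac1{2d}.$$
It follows that $\Pr(E\mid\mathcal G)\le1/d$. Averaging over the seed gives a parameter in $\Theta$ for which $E$ has probability at most $1/d$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.2

For a bounded function $W:\Theta\to\mathbb R$, let $V_0(W)=\sup_\theta W(\theta)$ and
$$V_{j+1}(W)=\sup_{a,a'}\mathbb E_u\sup_y\mathbb E_\sigma\, V_j\big(W+\sigma\ell((a,a',u),y;\cdot)\big).$$
Then $V_n(0)=\mathfrak R_n$. By induction, $V_j$ is $1$-Lipschitz in the supremum norm and $V_j(W)\ge W(\theta^\star)$. The learner's state is a function $W$, initially zero.

Suppose $j+1$ updates remain. For an action $a$, put
$$V^\pm(u,y)=V_j\big(W\pm\ell((a,a,u),y;\cdot)\big).$$
The loss at $(a,a,u)$ depends on a model only through the pair $\pi=(h_\theta(a),\nabla_a\eta(\theta,a))$. For any $\pi\in[0,1]\times\{g:\|g\|\le1\}$, write $\ell_\pi(u,y)$ for the corresponding loss, and define
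$$\Gamma(\pi)=\mathbb E_u\sup_y\Big|\tfrac12(V^+-V^-)(u,y)-\ell_\pi(u,y)\Big|.$$

**Prediction.** Choose a minimizer $\hat\pi$ of the continuous function $\Gamma$, and predict its gradient component $\hat g$.

**Update.** Draw $u\sim\mathcal N(0,I)$ and take one step at $a$. This reveals $\ell_{\pi^\star}(u,y)$ for every $y$, where $\pi^\star$ is the true pair. Choose $(y,\sigma)$ to minimize $V^\sigma(u,y)-\sigma\ell_{\pi^\star}(u,y)$, and add $\sigma\ell((a,a,u),y;\cdot)$ to $W$. The minimum exists because all losses are constant in $y_3$ once $|y_3|$ is large.

For every $y$,
$$\min_\sigma\big(V^\sigma-\sigma\ell_{\pi^\star}\big)=\tfrac12(V^++V^-)-\Big|\tfrac12(V^+-V^-)-\ell_{\pi^\star}\Big|.$$
Minimize over $y$ and average over $u$. The new state $W'$ satisfies
$$\mathbb E\big[V_j(W')-W'(\theta^\star)\big]\le V_{j+1}(W)-W(\theta^\star)-\Gamma(\pi^\star).$$
This potential is nonnegative and starts at $\mathfrak R_n$. So the expected sum of $\Gamma(\pi^\star)$ over all updates is at most $\mathfrak R_n$.

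It remains to show that $\|\hat g-\nabla f(a)\|\le2\Gamma(\pi^\star)$. For real $x,x'$, consider
$$\min\{4,(x-y_3)^2\}-\min\{4,(x'-y_3)^2\}.$$
Some $y_3$ makes this at least $2\min\{2,|x-x'|\}$. If $|x-x'|>2$, take $y_3=x'$. Otherwise take $y_3$ at distance $2$ from $x$, on the side of $x'$. Reflecting $y_3$ about $(x+x')/2$ reverses the sign, so the first two terms of (1) cannot reduce the absolute difference for both choices. Therefore
$$2\Gamma(\pi^\star)\ge\Gamma(\pi^\star)+\Gamma(\hat\pi)\ge\mathbb E_u\sup_y|\ell_{\hat\pi}-\ell_{\pi^\star}|\ge2\,\mathbb E_u\min\{2,|\langle\hat g-\nabla f(a),u\rangle|\}.$$
The right side is at least $\|\hat g-\nabla f(a)\|$. Indeed, this norm is at most $2$, and $\mathbb E\min\{1,|Z|\}>1/2$ for $Z\sim\mathcal N(0,1)$. ∎

### B.2 Proof of Lemma 4.3

Let $\zeta=(\nabla f(a)-\hat g)/\varsigma$, so that $\|\zeta\|^2\le1/(8\iota)$. Each draw is accepted with probability at least $1/(2e)>1/6$. The sampler thus aborts with probability at most $e^{-\iota}$.

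The density of an accepted $u$ is proportional to the $\mathcal N(\zeta,I)$ density times $\min\{1,e^{1-\langle\zeta,u\rangle}\}$. It is therefore at least the $\mathcal N(\zeta,I)$ density wherever $\langle\zeta,u\rangle\le1$. The total variation distance between the two laws is at most
$$\Pr_{u\sim\mathcal N(\zeta,I)}(\langle\zeta,u\rangle>1)\le\Pr(\|\zeta\|Z>1/2)\le e^{-\iota},\qquad Z\sim\mathcal N(0,1).$$
Finally, $u\sim\mathcal N(\zeta,I)$ gives $\hat g+\varsigma u\sim\mathcal N(\nabla f(a),\varsigma^2I)$. ∎

### B.3 Proof of Lemma 4.4

Let $H=\nabla^2f(a)$ and $\varrho=\gamma/(3\iota)$. Our parameters satisfy
$$\beta\gamma N=\iota,\qquad\beta\varrho N=1/3,\qquad8N\beta^2d\varsigma^2=\varrho^2.$$
Continue the iteration for all $N$ rounds. It has the form
$$w_{t+1}=w_t+\beta\big(D(w_t)+\xi_t\big),\qquad D(w)=\nabla f(a+w)-\nabla f(a)-3\gamma w,$$
with independent $\xi_t\sim\mathcal N(0,2\varsigma^2I)$. Call $w$ *good* if $\langle Hw,w\rangle>\gamma\|w\|^2$.

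**The iterates rarely leave the ball before becoming good.** Suppose $\|w\|\le\varrho$ and $w$ is not good. Then
$$\langle w,D(w)\rangle\le(\gamma+\varrho/2-3\gamma)\|w\|^2\le-\gamma\|w\|^2,\qquad\|D(w)\|\le2\|w\|.$$
Since $\beta\le\gamma/2$, we get $\|w+\beta D(w)\|\le\|w\|$.

Let $t^*$ be the first time at which $w_t$ is good or $\|w_t\|>\varrho$, capped at $N$. Summing conditional second moments gives
$$\mathbb E\|w_{t^*}\|^2\le2N\beta^2d\varsigma^2=\varrho^2/4.$$
Hence $\Pr(\|w_{t^*}\|>\varrho)\le1/4$.

**The iterates rarely stay in the ball.** The matrix $A=I+\beta(H-3\gamma I)$ is positive semidefinite. Its top eigenvalue is $\lambda\ge1+3\beta\gamma$; let $v$ be a corresponding unit eigenvector.

Condition on all noise except $\langle\xi_0,v\rangle$. Consider two trajectories that remain in the ball of radius $\varrho$ and whose first iterates differ by $sv$. Their difference satisfies
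$$\Delta_{t+1}=(A+\beta E_t)\Delta_t,\qquad\|E_t\|\le\varrho.$$
Expanding the product gives
$$\|\Delta_N-\lambda^{N-1}sv\|\le\big((\lambda+\beta\varrho)^{N-1}-\lambda^{N-1}\big)|s|\le(e^{1/3}-1)\lambda^{N-1}|s|.$$
Also $\lambda^{N-1}\ge e^{2\beta\gamma(N-1)}\ge e^\iota$. Since $\|\Delta_N\|\le2\varrho$, it follows that $|s|\le4\varrho e^{-\iota}$.

Thus the values of $\langle w_1,v\rangle$ for which the trajectory stays in the ball lie in an interval of length $4\varrho e^{-\iota}$. This variable has law $\mathcal N(0,2\beta^2\varsigma^2)$. The probability of staying is therefore at most $4\sqrt{Nd}\,e^{-\iota}\le1/4$.

With probability at least $1/2$, some iterate leaves the ball while $\|w_{t^*}\|\le\varrho$. In that case $t^*<N$ and $w_{t^*}$ is good. ∎

### B.4 Proof of Theorem 4.1

Stop the algorithm after $M=C\iota^6\sqrt{Rd}\,\epsilon^{-7/4}$ steps. Since $R,1/\epsilon\le d$, both $M$ and $n$ are polynomial in $d$ and $\iota$. For large $C_1$, we have $\log(en)\le\iota$, and $Me^{-\iota}$ is as small as we wish. We exclude four kinds of failure.

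1. An average in Estimate is not within a factor $2$ of $\|\hat g-\nabla f(a)\|^2$. By the chi-squared tail bound, this has probability at most $e^{-\iota}$ per test. Otherwise, accepted predictions have error at most $\nu$ and rejected ones have error greater than $\nu/2$.

2. All tests are accurate, but $n$ updates occur. By Lemma 4.2 and Markov's inequality, this has probability at most $4\mathfrak R_n/(n\nu)\le1/10$.

3. Sample differs from its ideal version. By Lemma 4.3, we can couple each call, conditionally on the past, to the true gradient plus a fresh Gaussian vector. With an accurate estimate, the coupling fails with probability at most $2e^{-\iota}$.

4. All $2\iota$ ideal searches fail at an action with $\lambda_{\max}(\nabla^2f(a))>6\gamma$. By Lemma 4.4, this has probability at most $e^{-\iota}$ per action.

The total failure probability is at most $1/10+CMe^{-\iota}\le1/4$. Assume that no failure occurs.

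A gradient move has $\|\hat g\|>\epsilon/2\ge4\nu$. It raises $f$ by at least
$$\|\hat g\|^2/2-\nu\|\hat g\|\ge\epsilon^2/16.$$
A curvature move raises $f$ by at least $\gamma^3/2-\gamma^3/6=\epsilon^{3/2}/3$, as we see by averaging the Taylor expansions for the two signs. Since $f(0)\ge0$ and $f\le1$, there are at most $16\epsilon^{-2}$ gradient moves and $3\epsilon^{-3/2}$ curvature moves.

Estimate is therefore called $O(\epsilon^{-2}+\iota N\epsilon^{-3/2})$ times. The number of updates is below $n=O(\iota^5\sqrt{Rd}\,\epsilon^{-7/4})$. Each call and each update accounts for $O(\iota)$ steps, so the algorithm finishes within $M$ steps.

Its output satisfies $\|\nabla f(a)\|\le\epsilon/2+\nu\le\epsilon$ and $\lambda_{\max}(\nabla^2f(a))\le6\sqrt\epsilon$. ∎

## C Helper Lemma

Fix a strategy in (2). For a differentiable $h:\mathbb R^d\to[0,1]$, let $\ell_t(h)$ be the loss (1) in round $t$ with $h$ in place of $h_\theta$.

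**Lemma C.1.** *For each $i$ in a finite set $I$, let $h_{t,i}$ and $h'_{t,i}$ be such functions, determined before $u_t$ is drawn. Let $J_{t,i}$ indicate that their values at $a_t$, their values at $a_t'$, and their gradients at $a_t'$ all differ by at most $\Delta$. Then*
$$\mathbb E\max_{i\in I}\sum_{t=1}^T\sigma_tJ_{t,i}\big(\ell_t(h_{t,i})-\ell_t(h'_{t,i})\big)\le C\Delta\sqrt{T\log|I|}.$$

*Proof.* The three terms of (1) are Lipschitz in the predictions, with constants $2$, $2$ and $4$. Given the past, the summand $X_t$ is therefore symmetric and satisfies $|X_t|\le4\Delta(1+|Z|)$ for a standard Gaussian $Z$. By convexity of $\cosh$,
$$\mathbb E[e^{sX_t}\mid\text{past}]\le\tfrac12\cosh(8s\Delta)+\tfrac12\mathbb E\cosh(8s\Delta Z)\le e^{32s^2\Delta^2}.$$
The expected maximum is thus at most $s^{-1}\log|I|+32s\Delta^2T$ for every $s>0$. Optimizing over $s$ proves the lemma. ∎
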